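# Shortest sums of hermitian squares and hermitian forms over the free skew field

Claude

*Autonomous unpublished manuscript*

**Abstract.** In characteristic different from 2, we show that the Witt index of a hermitian linear pencil over the free skew field is attained by a subspace defined over the ground field. This is an Amer–Brumer theorem for any number of forms. It yields a Cassels–Pfister theorem in any number of noncommuting variables: a polynomial that is a sum of $m$ hermitian squares of rational functions is a sum of $m$ hermitian squares of polynomials. For sums with arbitrary weights, the rational functions can be chosen of size linear in the number of terms and the total length of the data. Over $\mathbb R$, deciding whether a given number of squares suffices is $\exists\mathbb R$-complete. Over $\mathbb C$, the existence of a sum with a given matrix weight and an unrestricted number of terms is undecidable.

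## 1. Introduction

### 1.1. Notation

Throughout, $\Bbbk$ is a field of characteristic different from 2 with an involution, possibly the identity. The field $\mathbb R$ carries the identity and $\mathbb C$ carries conjugation. Let $\Bbbk\langle X\rangle$ be the algebra of *NC polynomials* in the letters $X_1,\dots,X_n$. Its universal skew field of fractions is the *free skew field* $K$ [Coh95].

Every element of $K$ is the value of an *expression*, that is, a formula built from scalars and letters by sums, products and inverses of nonzero elements. The *length* of an expression is the number of occurrences of letters in it, so $X_1^3$ has length 3.

The involution $*$ of $K$ extends that of $\Bbbk$, fixes the letters and reverses products. On matrices it also transposes. An element or matrix $F$ is *hermitian* if $F=F^*$. We write SOHS for "sum of hermitian squares" $\sum_i s_i^*s_i$.

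Matrices over $\Bbbk$ are called *constant*. A *pencil* is a matrix
$$M=M_0+M_1X_1+\dots+M_nX_n$$
with constant, possibly rectangular, *coefficients* $M_0,\dots,M_n$. We regard $K^N$ as a right vector space of columns. For a subspace $S\subseteq\Bbbk^N$, we write $S_K$ for its span in $K^N$ and put $MS:=M_0S+\dots+M_nS$.

A subspace $V$ is *totally isotropic* for a hermitian matrix $F$ if $v^*Fw=0$ for all $v,w\in V$. The *Witt index* $\operatorname{ind}F$ is the largest dimension of such a subspace over $K$. We allow $F$ to be singular, and call it *isotropic* if $\operatorname{ind}F>0$. A hermitian $G\in K^{m\times m}$ *represents* $f\in K$ if $f=s^*Gs$ for some $s\in K^m$.

### 1.2. Motivation and contribution

By theorems of Helton [Hel02] and McCullough [McC01], an NC polynomial that is positive semidefinite on all self-adjoint matrices is a SOHS. The Newton chip method of Klep and Povh [KP10] makes this practical. Only right chips (suffixes) of the words of $f$ can occur in a decomposition, so a small semidefinite program finds one. Klep and Povh aim for decompositions with few squares, and minimize the trace of the Gram matrix as a heuristic.

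This raises three questions. Can a decomposition be shortened by leaving the chips and using denominators? Is there a chip method for the weighted sums $\sum s_i^*g_is_i$ of constrained optimization? How hard is it to find a shortest decomposition?

In one commuting variable, denominators never help, by the theorem of Cassels and Pfister [Cas64, Pfi65]. This fails in two commuting variables, as the Motzkin polynomial shows. A related theorem of Amer and Brumer [Ame76, Bru78] says that two quadratic forms $q_0,q_1$ have a common totally isotropic subspace of a given dimension if and only if $q_0+tq_1$ has one over $\Bbbk(t)$. It fails for three forms and two commuting variables; see [CTL09]. We show that both theorems hold for any number of noncommuting variables, and answer the three questions.

1. **Isotropy (Theorem 3.1).** The Witt index of a hermitian pencil over $K$ is the largest dimension of a common totally isotropic subspace of its coefficients over $\Bbbk$. The other results are derived from this one.

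2. **Denominators do not save squares (§4.1).** If $f\in K$ is a sum of $m$ hermitian squares, it is a sum of $m$ hermitian squares of linear combinations of its chips. The chips of a polynomial are polynomials. In particular, over $\mathbb R$ or $\mathbb C$ and for $n\ge2$, no fixed number of squares suffices for all SOHS in $K$. In $n$ commuting real variables, $2^n$ squares suffice [Pfi67].

3. **Arbitrary weights (Theorem 4.6).** If $f=\sum_{i=1}^m s_i^*g_is_i$ with hermitian $g_i$ is solvable in $K$, it has a solution with a linear representation of size at most $2\ell+m+2$. Here $\ell$ is the total length of $f,g_1,\dots,g_m$. No convexity or boundedness is assumed.

4. **Complexity (§5).** Over $\mathbb R$, with $m$ part of the input, deciding whether $m$ squares suffice is $\exists\mathbb R$-complete, already for quartic polynomials. Over $\mathbb C$, it is undecidable whether $-1$ lies in the quadratic module generated in $K$ by a cubic matrix polynomial. In both results the number of letters is part of the input.

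The existence of SOHS decompositions of positive NC rational functions is due to Klep, Pascoe and Volčič [KPV17] in the regular case and to Volčič [Vol21] in general; see [JKV26] for a corrected extension step and for operator coefficients. These separation arguments, like Helton's, do not preserve the number of squares of a given decomposition. Chip spaces for linear matrix inequality constraints appear in [HKN14].

Closest to (2) are the results of Tignol and Harrison. Tignol [Tig96] proved a Cassels–Pfister theorem for algebras with involution and one central variable. Harrison [Har11] bounded from below the number of squares needed for polynomial multiples of certain NC polynomials. His bound does not cover decompositions in $K$, since the free algebra is not an Ore domain and denominators cannot be cleared.

The main outside tool in §§2–4 is the rank formula of Cohn and of Fortin and Reutenauer. In §5 we also use a hardness result of Schaefer and the theorem $\mathrm{MIP}^*=\mathrm{RE}$.

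## 2. Chips of rational functions

### 2.1. Kernels of pencils

A pencil $M$ maps $S_K$ into $(MS)_K$. Hence
$$\dim_K(\ker M\cap S_K)\ \ge\ \dim S-\dim MS. \tag{1}$$
Over the free skew field, this accounts for the whole kernel.

**Theorem 2.1** ([FR04, Theorem 1], building on [Coh95]). *For every pencil $M$ with $N$ columns,*
$$\dim_K\ker M=\max_{S\subseteq\Bbbk^N}\,(\dim S-\dim MS).$$

We call $S$ *optimal* for $M$ if it attains the maximum. Then equality holds in (1), and so
$$\ker M\subseteq S_K,\qquad M(S_K)=(MS)_K. \tag{2}$$

### 2.2. Chip matrices

We call $W\in K^{N\times r}$ a *chip matrix* if its columns form a basis of the kernel of an $(N-r)\times N$ pencil $M$. Such an $M$ is a *relation pencil* of $W$. The chip matrix is *reduced* if its rows are linearly independent over $\Bbbk$. Equivalently, $\Bbbk^N$ is the only subspace $S$ for which $S_K$ contains the columns of $W$.

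The basic example is a column of distinct words that is closed under taking right chips. Its relations say that the entry indexed by $X_jw$ is $X_j$ times the entry indexed by $w$.

**Lemma 2.2.** *Suppose the $r$ columns of $W'$ form a basis of the kernel of a pencil $M'$ of any format. Then every maximal $\Bbbk$-independent set of rows of $W'$ forms a reduced chip matrix $W$.*

*Proof.* Let $W$ have $N$ rows, and write $W'=EW$ with $E$ constant and injective. The columns of $W$ form a basis of $\ker(M'E)$. By (2) and the independence of the rows, the only optimal subspace for $M'E$ is $\Bbbk^N$. So $(M'E)\Bbbk^N$ has dimension $N-r$. Writing $M'E$ in a basis of this space gives a relation pencil. ∎

Algorithm 1 is a version of the usual linearization of expressions; compare [CR99]. We call the entries of its output $W$ the *chips* of the expression. For a sum of monomials they are, up to scalars, the right chips of its words.

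> **INPUT:** An expression for $f\in K$. Subscripts below refer to the output for subexpressions.
>
> **CASE $f=c\in\Bbbk$:** $W=(1)$, $M$ has no rows, $\alpha=1$, $\beta=c$.
>
> **CASE $f=X_j$:** $W=\begin{pmatrix}1\\X_j\end{pmatrix}$, $M=(X_j\ \ {-1})$, $\alpha=(1\ \ 0)$, $\beta=(0\ \ 1)$.
>
> **CASE $f=a+b$:** $W=\begin{pmatrix}W_a\\W_b\end{pmatrix}$, $M=\begin{pmatrix}M_a&0\\0&M_b\\\alpha_a&-\alpha_b\end{pmatrix}$, $\alpha=(0\ \ \alpha_b)$, $\beta=(\beta_a\ \ \beta_b)$.
>
> **CASE $f=ab$:** $W=\begin{pmatrix}W_ab\\W_b\end{pmatrix}$, $M=\begin{pmatrix}M_a&0\\0&M_b\\\alpha_a&-\beta_b\end{pmatrix}$, $\alpha=(0\ \ \alpha_b)$, $\beta=(\beta_a\ \ 0)$.
>
> **CASE $f=a^{-1}$:** $W=W_aa^{-1}$, $M=M_a$, $\alpha=\beta_a$, $\beta=\alpha_a$.
>
> **OUTPUT:** A one-column chip matrix $W$, a relation pencil $M$, and constant rows $\alpha,\beta$ with $\alpha W=1$ and $\beta W=f$.

*Algorithm 1: The chips of a rational expression*

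**Proposition 2.3.**

(a) *Algorithm 1 is correct. The chips of an expression of length $\ell$ span a $\Bbbk$-space of dimension at most $\ell+1$.*

(b) *Let $F\in K^{p\times r}$ be given by expressions of total length $\ell$. There are a reduced chip matrix $W$ with at most $\ell+r$ rows and constant matrices $C,C'$ such that $F=CW$ and $I_r=C'W$. If $F$ is hermitian, then $F=W^*QW$ for a constant hermitian $Q$.*

*Proof.* (a) We use induction on the expression. For a sum or product, the first two block rows of $M$ force a kernel vector to have the form $(W_at,W_bt')$. The last row says $t=t'$ for a sum and $t=bt'$ for a product. So $W$ spans $\ker M$, and $M$ has one row fewer than $W$. The identities for $\alpha,\beta$ and the other cases are immediate.

For a sum, the spans of the two parts of $W$ both contain $1$. For a product they both contain $b$, and the first part vanishes if $b=0$. Inversion preserves the dimension of the span. This gives the bound.

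(b) Apply Algorithm 1 to the formal sum of the entries in each column of $F$. The resulting chips have $1$ and all entries of that column in their span. Take the direct sum of the $r$ outputs and reduce it by Lemma 2.2. For hermitian $F$, put $Q=\frac12(C'^*C+C^*C')$. ∎

**Example 2.4.** The chips of $f=(1+X_1^2+X_2^2)^{-1}$ are $f,\ X_1f,\ X_1^2f,\ X_2f,\ X_2^2f$. Three of them give the decomposition
$$f=f^*f+(X_1f)^*(X_1f)+(X_2f)^*(X_2f).$$

### 2.3. Gram matrices

The matrix $Q$ in $F=W^*QW$ is not unique. The next proposition describes the freedom, also when $Q$ is allowed to be a pencil. Its point is that the multiplier $R$ is constant.

**Proposition 2.5.** *Let $W\in K^{N\times r}$ be a reduced chip matrix with relation pencil $M$. If a hermitian pencil $P$ satisfies $W^*PW=0$, then*
$$P=R^*M+M^*R$$
*for some $R\in\Bbbk^{(N-r)\times N}$.*

*Proof.* The matrix $M$ is surjective and $W$ is injective. So $M^*$ is injective, and a dimension count gives $\ker W^*=\operatorname{im}M^*$. Hence $PW=-M^*V$ for a matrix $V$ over $K$. Consider the hermitian pencil
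$$\Lambda=\begin{pmatrix}P&M^*\\M&0\end{pmatrix}.$$
The columns of $\begin{pmatrix}W\\V\end{pmatrix}$ form a basis of its kernel. Let $S\subseteq\Bbbk^N\oplus\Bbbk^{N-r}$ be optimal for $\Lambda$ and put $T=\Lambda S$. By Theorem 2.1,
$$\dim S-\dim T=r. \tag{3}$$

**Claim.** *The projection $S\to\Bbbk^N$ is surjective, and the projection $T\to\Bbbk^{N-r}$ is injective.*

*Proof of the claim.* Let $S'$ be the image of the first projection. By (2), the columns of $W$ lie in $S'_K$. Since $W$ is reduced, $S'=\Bbbk^N$.

Again by (2), $T$ lies in the image of $\Lambda$, which is annihilated by $(W^*\ \ V^*)$. So $(a,0)\in T$ implies $a^*W=0$. As $a$ is constant and $W$ is reduced, $a=0$. This proves the claim.

Thus $\dim S\ge N$ and $\dim T\le N-r$. By (3) both projections are bijective, and there are constant matrices $R_1,R_2$ with
$$S=\{(a,-R_1a)\mid a\in\Bbbk^N\},\qquad T=\{(R_2^*b,b)\mid b\in\Bbbk^{N-r}\}.$$
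The inclusions $\Lambda_jS\subseteq T$ now read $P_j-M_j^*R_1=R_2^*M_j$. So $P=M^*R_1+R_2^*M$. Averaging this identity with its adjoint gives the assertion, with $R=\frac12(R_1+R_2)$. ∎

## 3. Isotropic subspaces

We now prove the main theorem.

**Theorem 3.1** (Free Amer–Brumer theorem). *Let $\Pi=\Pi_0+\Pi_1X_1+\dots+\Pi_nX_n$ be a hermitian $p\times p$ pencil. Then $\Pi$ has a totally isotropic subspace of dimension $r$ in $K^p$ if and only if $\Pi_0,\dots,\Pi_n$ have a common totally isotropic subspace of dimension $r$ in $\Bbbk^p$.*

*Proof.* If $U$ is totally isotropic for all $\Pi_j$, then $U_K$ is totally isotropic for $\Pi$.

Conversely, let $s\in K^{p\times r}$ be injective with $s^*\Pi s=0$. By Proposition 2.3, $s=CW$ for a constant $C$ and a reduced chip matrix $W\in K^{N\times r}$. Let $M$ be its relation pencil. Proposition 2.5 gives $R\in\Bbbk^{(N-r)\times N}$ with
$$C^*\Pi_jC=R^*M_j+M_j^*R,\qquad j=0,\dots,n. \tag{4}$$
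The kernels of the constant matrices $R,R^*,C$ below are taken over $\Bbbk$. By (4), the subspace
$$U:=C(\ker R)$$
is totally isotropic for every $\Pi_j$. It remains to show that $\dim U\ge r$.

Put $S=\ker R\cap\ker C$. For $a\in S$, equation (4) gives $R^*M_ja=0$. Hence $MS\subseteq\ker R^*$, and
$$\dim MS\le N-r-\operatorname{rank}R=\dim\ker R-r.$$
On the other hand, $\ker M\cap S_K=0$. Indeed, if $Wv\in S_K$, then $sv=CWv=0$, so $v=0$. Now (1) yields $\dim S\le\dim MS$. Therefore
$$\dim U=\dim\ker R-\dim S\ge r.\qquad∎$$

**Example 3.2.** The quadratic forms $a^2-b^2$ and $2ab$ have no common nontrivial real zero. So for $\Bbbk=\mathbb R$ the pencil $\begin{pmatrix}X_1&X_2\\X_2&-X_1\end{pmatrix}$ is not isotropic. In particular, no NC rational function $s$ solves $X_1+X_2s+s^*X_2=s^*X_1s$.

By Proposition 2.3(b), the following consequence applies to every hermitian matrix over $K$.

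**Corollary 3.3.** *Let $W\in K^{N\times r}$ be a chip matrix, not necessarily reduced, with relation pencil $M$. Let $Q$ be a hermitian pencil and $F=W^*QW$. For $t\ge1$ the following are equivalent.*

(a) $\operatorname{ind}F\ge t$.

(b) *The coefficients of $\Lambda=\begin{pmatrix}Q&M^*\\M&0\end{pmatrix}$ have a common totally isotropic subspace of dimension $N-r+t$.*

(c) *There is a subspace $S\subseteq\Bbbk^N$ such that $\{v\in K^r\mid Wv\in S_K\}$ has dimension $t$ and is totally isotropic for $F$.*

*Proof.* (a)⇒(b). If $V$ is totally isotropic for $F$, then $WV\oplus K^{N-r}$ is totally isotropic for $\Lambda$. Apply Theorem 3.1.

(b)⇒(c). Let $U$ be the given subspace, let $S$ be its projection to $\Bbbk^N$, and put $B=\{b\mid(0,b)\in U\}$. Then $\dim S+\dim B=N-r+t$. Isotropy gives $b^*M_ja=0$ for $a\in S$ and $b\in B$, so
$$\dim MS\le N-r-\dim B=\dim S-t.$$
By (1), $\ker M\cap S_K$ has dimension at least $t$.

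Let $u,u'\in\ker M\cap S_K$, and lift them to $(u,y),(u',y')\in U_K$. Then
$$0=u^*Qu'+(Mu)^*y'+y^*Mu'=u^*Qu'.$$
So the preimage of $S_K$ under $W$ is totally isotropic for $F$ and has dimension at least $t$. Replacing $S$ by a hyperplane lowers this dimension by at most one, so we can make it equal to $t$.

(c)⇒(a) is clear. ∎

## 4. The chip method with a prescribed number of squares

### 4.1. Sums of hermitian squares

**Theorem 4.1** (Free Cassels–Pfister theorem). *Let $L$ be a hermitian $m\times m$ pencil with $c^*Lc\neq0$ for all nonzero $c\in\Bbbk^m$. Let $W\in K^{N\times r}$ be a reduced chip matrix with relation pencil $M$, and let $F=W^*QW$ for a hermitian pencil $Q$. If $F=s^*Ls$ for some $s\in K^{m\times r}$, then there are constant matrices $C,R$ with*
$$Q=C^*LC+R^*M+M^*R. \tag{5}$$
*In particular, $F=(CW)^*L(CW)$.*

*Proof.* Consider the hermitian pencil
$$\Pi=\begin{pmatrix}L&0&0\\0&-Q&M^*\\0&M&0\end{pmatrix}.$$
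The vectors $(sv,Wv,y)$ with $v\in K^r$ and $y\in K^{N-r}$ form a totally isotropic subspace of dimension $N$. By Theorem 3.1, the coefficients of $\Pi$ have a common totally isotropic subspace
$$U\subseteq\Bbbk^m\oplus\Bbbk^N\oplus\Bbbk^{N-r},\qquad\dim U=N.$$

Let $S$ be the projection of $U$ to the middle summand. If $(c,0,b)\in U$, then $c^*Lc=0$ and hence $c=0$. The kernel of the projection is therefore $0\oplus0\oplus B$ for some $B$, and $\dim S=N-\dim B$. Isotropy gives $b^*M_ja=0$ for $a\in S$ and $b\in B$. Thus
$$\dim MS\le N-r-\dim B=\dim S-r.$$
So $S$ is optimal for $M$. By (2) and since $W$ is reduced, $S=\Bbbk^N$.

It follows that $U=\{(Ca,a,Ra)\mid a\in\Bbbk^N\}$ for constant $C,R$. The total isotropy of $U$ is exactly (5). ∎

Over $\mathbb R$ or $\mathbb C$, the hypothesis on $L$ holds whenever $L_0$ is positive definite. So the theorem also preserves the number of terms in certificates on free spectrahedra.

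**Corollary 4.2.** *Let $f\in K$ be given by an expression. If $f$ is a sum of $m$ hermitian squares in $K$, then it is a sum of $m$ hermitian squares of $\Bbbk$-linear combinations of its chips. In particular, if $f$ is an NC polynomial, it is a sum of $m$ hermitian squares of NC polynomials.*

*Proof.* If $c^*c\ne0$ for all nonzero $c\in\Bbbk^m$, apply Proposition 2.3 and Theorem 4.1 with $L=I_m$.

Otherwise $\Bbbk^m$ contains a hyperbolic pair, that is, vectors $c,c'$ with $c^*c=c'^*c'=0$ and $c^*c'=1$. Then $f=s^*s$ for $s=c+\frac12c'f$, and both $1$ and $f$ lie in the span of the chips. ∎

To connect this with the Newton chip method, we recall the key step of [KP10, Theorem 3.1], with its proof.

**Lemma 4.3** (Klep–Povh). *Let $\Bbbk\in\{\mathbb R,\mathbb C\}$ and $f=\sum_is_i^*s_i$ with NC polynomials $s_i$. Every word occurring in some $s_i$ is a right chip of a word $w$ such that $w^*w$ occurs in $f$.*

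*Proof.* Among the words of the $s_i$ that end in the given word, let $w$ be a longest one. Suppose $u^*v=w^*w$ for words $u,v$ of the $s_i$. The longer of $u,v$ ends in $w$, which forces $u=v=w$. So the coefficient of $w^*w$ in $f$ is a nonzero sum of squared absolute values. ∎

Thus, for a real or complex polynomial SOHS, the least number of squares in the entire free skew field equals the least rank of a positive semidefinite Gram matrix indexed by these right chips.

**Corollary 4.4.** *Let $\Bbbk\in\{\mathbb R,\mathbb C\}$, and let $w_1,\dots,w_m$ be distinct words of the same length. Then $\sum_iw_i^*w_i$ is not a sum of fewer than $m$ hermitian squares in $K$. Hence the hermitian Pythagoras number of $K$ is infinite for $n\ge2$.*

*Proof.* Suppose $m'$ squares suffice. By Corollary 4.2, the sum equals $s^*s$ for a column $s$ of $m'$ polynomials. By Lemma 4.3, no word in $s$ is longer than the $w_i$. Let $c_i\in\Bbbk^{m'}$ be the coefficient of $w_i$ in $s$. Comparing coefficients of $w_i^*w_j$ shows that the $c_i$ are orthonormal, so $m'\ge m$. ∎

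### 4.2. Arbitrary weights

A weighted sum $\sum_{i=1}^ms_i^*g_is_i$ equals $s^*Gs$ for $G=\operatorname{diag}(g_1,\dots,g_m)$. We allow any hermitian $G$, and begin with a standard observation.

**Lemma 4.5.** *Let $G\in K^{m\times m}$ and $f\in K$ be hermitian, with $G$ invertible. Then $G$ represents $f$ if and only if $G\oplus(-f)$ is isotropic.*

*Proof.* If $f=s^*Gs$, then $(s,1)$ is an isotropic vector. Conversely, let $(v,z)\ne0$ be isotropic. If $z\ne0$, rescale so that $z=1$ and take $s=v$.

If $z=0$, then $v^*Gv=0$ and $Gv\ne0$. Rescale so that $(Gv)_i=1$ for some $i$, and put
$$s=e_i+va,\qquad a=\tfrac12(f-G_{ii}), \tag{6}$$
where $e_i$ is the $i$-th unit vector. Then $s^*Gs=G_{ii}+2a=f$. ∎

A *linear representation* of size $d$ of a column $s$ is an identity $s=CA^{-1}b$, where $C,b$ are constant and $A$ is a $d\times d$ pencil invertible over $K$.

**Theorem 4.6.** *Let $G\in K^{m\times m}$ and $f\in K$ be hermitian and given by expressions of total length $\ell$. If $G$ represents $f$, then $f=s^*Gs$ for some $s\in K^m$ with a linear representation of size at most $2\ell+m+2$.*

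*Proof.* We first turn chips into linear representations.

**Claim.** *Suppose $u\in K^N$ spans the kernel of a pencil, and $1$ is a $\Bbbk$-linear combination of its entries. Then $u$ has a linear representation of size at most $N$.*

*Proof of the claim.* By Lemma 2.2 we may assume that $u$ is a reduced chip matrix, with relation pencil $M'$. Choose a constant row $\alpha$ with $\alpha u=1$. The square pencil $A=\begin{pmatrix}M'\\\alpha\end{pmatrix}$ is injective, hence invertible, and $Au$ is the last unit vector. This proves the claim.

The case $G=0$ is trivial. Otherwise choose unit vectors spanning a complement of $\ker G$. The corresponding principal submatrix is invertible and represents the same elements as $G$. So we may assume that $G$ is invertible.

Apply Proposition 2.3(b) to $F=G\oplus(-f)$. We obtain $W$ with $N\le\ell+m+1$ rows and a relation pencil $M$. By Corollary 3.3 there is a subspace $S\subseteq\Bbbk^N$ such that $\{x\mid Wx\in S_K\}$ is spanned by one nonzero isotropic vector $x=(v,z)$.

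Write $S=\ker E$ with $E$ constant. Then $u=Wx$ spans the kernel of the pencil $\begin{pmatrix}M\\E\end{pmatrix}$. The entries of $x$ and of $Fx$ are $\Bbbk$-linear combinations of the entries of $u$. Rescale $x$ as in Lemma 4.5, so that either $z=1$, or $z=0$ and $(Gv)_i=1$. In both cases the claim applies, and gives
$$v=C_1A_1^{-1}b_1$$
with $A_1$ of size at most $N$. If $z=1$, take $s=v$.

If $z=0$, take $s$ as in (6). The element $a$ has an expression of length at most $\ell$. By Proposition 2.3 and the claim, there is a column $w=A_2^{-1}b_2$ of size at most $\ell+1$ with $\alpha w=1$ and $\beta w=a$ for constant rows $\alpha,\beta$. Then
$$s=\begin{pmatrix}C_1&e_i\alpha\end{pmatrix}\begin{pmatrix}A_1&-b_1\beta\\0&A_2\end{pmatrix}^{-1}\begin{pmatrix}0\\b_2\end{pmatrix}$$
has size at most $N+\ell+1\le2\ell+m+2$. ∎

**Remark 4.7.** Denominators are needed in Theorem 4.6, even in one variable. For every $\varepsilon>0$ there is an identity $1-x^2+\varepsilon=\sigma_0+\sigma_1(1-x^2)^3$ in which each $\sigma_i$ is a sum of two squares of real polynomials. The necessary degrees tend to infinity as $\varepsilon\to0$ [Ste96].

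**Corollary 4.8.** *Let $\Bbbk\in\{\mathbb R,\mathbb C\}$, let $G$ be a hermitian matrix over $K$, and let $\mathcal F$ be a finite-dimensional real space of hermitian elements of $K$. The elements of $\mathcal F$ represented by $G$ form a closed semialgebraic set.*

*Proof.* As above, assume that $G$ is invertible. Apply Proposition 2.3(b) to $G$ and to a column listing a basis of $\mathcal F$. The direct sum $W$ of the two chip matrices satisfies $G\oplus(-f)=W^*Q_fW$ for all $f\in\mathcal F$, with $Q_f$ affine in $f$.

By Lemma 4.5 and Corollary 3.3(b), our set is the projection of a real algebraic subset of the product of $\mathcal F$ with a Grassmannian. The Grassmannian is compact, so the projection is closed. ∎

The commutative analog fails. Sums of three squares in $\mathbb R(x,y)$ are dense among the nonnegative sextics [Ben18], but do not include the Motzkin polynomial [CEP71].

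## 5. An application: the complexity of certificates

### 5.1. A prescribed number of terms

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of systems of polynomial equations with rational coefficients. It lies between NP and PSPACE. Input expressions below have constants in $\mathbb Q$ if $\Bbbk=\mathbb R$, and in $\mathbb Q(\mathrm i)$ if $\Bbbk=\mathbb C$.

**Proposition 5.1.** *Let $\Bbbk\in\{\mathbb R,\mathbb C\}$. From expressions for an invertible hermitian $G$ and a hermitian $f$, one can construct in polynomial time a system of quadratic equations over $\mathbb Q$ that has a real solution if and only if $G$ represents $f$.*

*Proof.* Carry out the construction of Proposition 2.3(b) for $G\oplus(-f)$, without reducing. This produces $M$ and $Q$, and thus the pencil $\Lambda$ of Corollary 3.3, in polynomial time.

By Lemma 4.5 and Corollary 3.3, $G$ represents $f$ if and only if there are constant matrices $U,U'$ with
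$$U'U=I_{N-r+1},\qquad U^*\Lambda_jU=0\quad(j=0,\dots,n).$$
Over $\mathbb C$, separate real and imaginary parts. ∎

This upper bound is sharp already without weights or denominators.

**Theorem 5.2.** *Let $\Bbbk=\mathbb R$. Given a hermitian NC polynomial $f$ of degree four with rational coefficients, and $m$ in unary, it is $\exists\mathbb R$-complete to decide whether $f$ is a sum of $m$ hermitian squares. The answer is the same in $\mathbb R\langle X\rangle$ and in $K$.*

*Proof.* The last assertion is Corollary 4.2, and membership in $\exists\mathbb R$ follows from Proposition 5.1.

By [Sch13, Lemma 3.9], it is $\exists\mathbb R$-hard to decide whether rational quadratic polynomials have a common zero in the unit ball. Homogenize them with a variable $x_0$ and add the equation $x_0^2=\sum_{i\ge1}x_i^2+y^2$. This shows that it is $\exists\mathbb R$-hard to decide, for symmetric $A_1,\dots,A_q\in\mathbb Q^{d\times d}$, whether
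$$t^*t=1,\qquad t^*A_it=0\quad(i=1,\dots,q) \tag{7}$$
has a solution $t\in\mathbb R^d$.

Choose a rational $\varepsilon>0$ of polynomial bit size such that all $I+\varepsilon A_i$ are positive definite. Choose rational $B_i$ with
$$B_i^*B_i=I+\varepsilon A_i,$$
and put $B_0=I_d$. The $B_i$ can be found in polynomial time: diagonalize by congruence, and write each positive rational $a/b=ab/b^2$ as a sum of squares using the binary expansion of $ab$.

Let $B_i$ have $p_i$ rows, and put $m=p_0+\dots+p_q$. Write $\eta\in\mathbb R^m$ as $(\eta_0,\dots,\eta_q)$ with $\eta_i\in\mathbb R^{p_i}$, and let $\xi=(\xi_0,\dots,\xi_q)\in\mathbb R^{q+1}$. The coordinates of the vectors
$$\xi_0\eta_i-\xi_iB_i\eta_0\qquad(i=1,\dots,q)$$
are bilinear forms. List them as $\eta^*D_j\xi$ with $D_j\in\mathbb Q^{m\times(q+1)}$.

**Claim.** *A real matrix $U$ satisfies $U^*D_j+D_j^*U=0$ for all $j$ if and only if $U\xi=(\xi_0B_0t,\dots,\xi_qB_qt)$ for some $t\in\mathbb R^d$ and all $\xi$.*

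*Proof of the claim.* Write $U\xi=(\eta_0(\xi),\dots,\eta_q(\xi))$. The condition says that $\xi_0\eta_i(\xi)=\xi_iB_i\eta_0(\xi)$ identically. Since $B_1$ is injective, the case $i=1$ shows that $\eta_0(\xi)$ vanishes when $\xi_0=0$. So $\eta_0(\xi)=\xi_0t$, and then $\eta_i(\xi)=\xi_iB_it$. The converse is clear.

For such a $U$ we have $U^*U=\operatorname{diag}(\|B_0t\|^2,\dots,\|B_qt\|^2)$. So $U^*U=I$ is equivalent to (7).

Let $D=\sum_jD_jX_j$, let $Y$ be a column of new letters $Y_0,\dots,Y_q$, and put
$$f=Y^*(I+D^*D)Y.$$
If $t$ solves (7), then $f=s^*s$ for the column $s=(U+D)Y$ with $m$ entries.

Conversely, let $f=s^*s$ for a column of $m$ polynomials. By Lemma 4.3, and since $f$ has no constant term, $s=(U+\sum_jD_j'X_j)Y$ with constant $U,D'_j$. Comparing coefficients gives
$$U^*U=I,\qquad U^*D'_j+D_j'^*U=0,\qquad D_j'^*D'_k=D_j^*D_k.$$
By the last identities, one orthogonal matrix maps every $D'_j$ to $D_j$. Multiplying $s$ by it, we may assume $D_j'=D_j$. The claim now gives a solution of (7). ∎

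### 5.2. An unrestricted number of terms

In this subsection $\Bbbk=\mathbb C$. We use the standard description of $K$ by matrix evaluations; see [Vol21, §2]. An expression defines an element of $K$ if and only if it can be evaluated at some matrix tuple. That element is zero if and only if all evaluations vanish.

The *quadratic module* of a hermitian matrix $H$ is the set $\operatorname{QM}(H)$ of finite sums
$$\sum_is_i^*s_i+\sum_jv_j^*Hv_j,$$
where $s_i\in K$ and the $v_j$ are columns over $K$. Quantum strategies will correspond to such certificates through Theorem 3.1.

By a *complex letter* we mean $Z=X'+\mathrm iX''$ for two new letters $X',X''$. Let $\Gamma$ be a finite directed graph, with loops allowed. Attach a complex letter $Z_{vw}$ to each edge $(v,w)$, and put
$$\Pi_\Gamma=\sum_{(v,w)}\big(E_{vw}Z_{vw}+E_{wv}Z_{vw}^*\big),$$
where the $E_{vw}$ are matrix units.

A *packing* in $\mathbb C^d$ assigns a subspace $U_v\subseteq\mathbb C^d$ to each vertex so that $U_v\perp U_w$ for every edge $(v,w)$. Let $a_d(\Gamma)$ be the maximum of $\sum_v\dim U_v$. Packings and their relation to games are studied in [MRV16]. The link between independent sets and constant isotropic subspaces appears in [BCGQS21].

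**Lemma 5.3.** *For all $d\ge1$ and $e\ge0$, we have $\operatorname{ind}(\Pi_\Gamma^{\oplus d}\oplus I_e)=a_d(\Gamma)$.*

*Proof.* By Theorem 3.1 it suffices to consider subspaces $U\subseteq(\bigoplus_v\mathbb C^d)\oplus\mathbb C^e$. Total isotropy for the constant coefficient says that the component in $\mathbb C^e$ vanishes. For the two coefficients belonging to $Z_{vw}$, it says that $u_v^*u'_w=0$ for all $u,u'\in U$. So the coordinate projections $U_v$ form a packing, and $U\subseteq\bigoplus_vU_v$. Conversely, the direct sum of a packing is totally isotropic. ∎

We use $\mathrm{MIP}^*=\mathrm{RE}$ in its form for strategies on a maximally entangled state. A *game* consists of finite sets $\mathcal X$ of questions and $\mathcal A$ of answers with $|\mathcal A|\ge2$, a probability distribution $\mu$ on $\mathcal X^2$, and a set $\mathcal R\subseteq(\mathcal X\times\mathcal A)^2$ of rejected pairs. A *strategy* is a family of orthogonal projections $P_{x,a}\in\mathbb C^{d\times d}$ with $\sum_aP_{x,a}=I$ for all $x$. With $\tau$ the normalized trace, its *error* is
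$$\sum_{((x,a),(y,b))\in\mathcal R}\mu(x,y)\,\tau(P_{x,a}P_{y,b}).$$

**Theorem 5.4** ([JNVWY20]). *One can compute from a Turing machine a game with the following properties. If the machine halts, some strategy has error $0$. Otherwise every strategy has error at least $1/2$.*

**Theorem 5.5.** *Let $\Bbbk=\mathbb C$. Given a hermitian matrix $H$ of NC polynomials of degree at most three with coefficients in $\mathbb Z[\mathrm i]$, it is undecidable whether $-1\in\operatorname{QM}(H)$. The size of $H$ and the number of letters are part of the input.*

*Proof.* Take the game of a Turing machine. Let $\Gamma_0$ have vertex set $\mathcal X\times\mathcal A$. Its edges are the rejected pairs with $\mu(x,y)>0$ and the pairs $((x,a),(x,b))$ with $a\ne b$. Let $\Gamma$ consist of four disjoint copies of $\Gamma_0$, and put $q=4|\mathcal X|-1$.

**Claim 1.** *The machine halts if and only if $a_d(\Gamma)>qd$ for some $d$.*

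*Proof.* The ranges of a strategy with error $0$ form a packing of $\Gamma_0$. So $a_d(\Gamma)\ge4|\mathcal X|d>qd$.

Conversely, suppose $a_d(\Gamma)>qd$. Then $\Gamma_0$ has a packing of total dimension greater than $(|\mathcal X|-\frac14)d$. Let $P'_{x,a}$ be its projections. Each $D_x=I-\sum_aP'_{x,a}$ is a projection with $\tau(D_x)<\frac14$. Adding $D_x$ to one of the $P'_{x,a}$ gives a strategy. If $\mu(x,y)>0$, the rejected pairs at $(x,y)$ contribute at most $\mu(x,y)(\tau(D_x)+\tau(D_y))$ to its error. So the error is less than $\frac12$, and the machine halts. This proves Claim 1.

Let $\Gamma$ have $p$ vertices, so that $p>q$. Let $Z$ be a $q\times(p-q)$ matrix of new complex letters, and put
$$W=\begin{pmatrix}I\\Z\end{pmatrix},\qquad H=W^*\Pi_\Gamma W.$$

We check that $H$ is invertible over $K$. Set $Z_{vw}=1$ on the edges $((x,a),(x,b))$ with $a\ne b$, and $Z_{vw}=0$ on all other edges. Then $\Pi_\Gamma$ becomes block diagonal with invertible blocks $2(J-I)$, where $J$ is the all-ones matrix of size $|\mathcal A|$. The nondegenerate subspaces of dimension $p-q$ for this form make up a nonempty open subset of the Grassmannian. Graphs of linear maps are dense there. So $H$ is invertible at some scalar point, and hence over $K$.

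**Claim 2.** *We have $-1\in\operatorname{QM}(H)$ if and only if $a_d(\Gamma)>qd$ for some $d$.*

*Proof.* Suppose $a_d(\Gamma)>qd$. By Lemma 5.3, $\Pi_\Gamma^{\oplus d}$ has a totally isotropic subspace of dimension greater than $qd$. The image of $W^{\oplus d}$ has codimension $qd$, so the two intersect nontrivially. Thus $H^{\oplus d}$ is isotropic. It represents $-1$ by Lemma 4.5.

Conversely, suppose $-1\in\operatorname{QM}(H)$. Then $H^{\oplus d}\oplus I_e$ is isotropic for some $d,e\ge1$. Let $M=(Z_1\ \ Z_2)$ be a $q\times p$ matrix of new complex letters, with $Z_2$ square. Substitute $-Z_2^{-1}Z_1$ for $Z$ and its adjoint for $Z^*$. Every matrix value of the old letters is recovered by taking $Z_2=Z_2^*=-I$. So the substitution is an embedding of free skew fields that commutes with $*$, and it preserves isotropic vectors.

After the substitution, $W$ is a chip matrix with relation pencil $M$. Moreover,
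$$\begin{pmatrix}\Pi_\Gamma&M^*\\M&0\end{pmatrix}=\Pi_{\Gamma'},$$
where $\Gamma'$ is obtained from $\Gamma$ by adding $q$ vertices, each joined to all old vertices. Apply Corollary 3.3 to the chip matrix $W^{\oplus d}\oplus I_e$ and the pencil $\Pi_\Gamma^{\oplus d}\oplus I_e$. Together with Lemma 5.3, it gives
$$a_d(\Gamma')=\operatorname{ind}(\Pi_{\Gamma'}^{\oplus d}\oplus I_e)>qd.$$

Take a maximum packing of $\Gamma'$, and let $c$ be the dimension of the span of the subspaces at the old vertices. The subspace at each new vertex has dimension at most $d-c$. Therefore
$$qd<a_c(\Gamma)+q(d-c),$$
where $a_0(\Gamma)=0$. So $c\ge1$ and $a_c(\Gamma)>qc$. This proves Claim 2.

The two claims reduce the halting problem to the problem in the theorem. ∎

**Corollary 5.6.** *Consider matrices $H$ as in Theorem 5.5.*

(a) *No computable function of $H$ bounds the number of terms needed to express $-1\in\operatorname{QM}(H)$.*

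(b) *There is an $H$ that is positive definite at no tuple of hermitian matrices, although $-1\notin\operatorname{QM}(H)$.*

*Proof.* We use the invertible matrices $H$ constructed above.

(a) By Proposition 5.1, it is decidable for each $d$ whether $H^{\oplus d}\oplus I_d$ represents $-1$. A computable bound would therefore decide the halting problem.

(b) If $H(A)$ is positive definite for a hermitian tuple $A$, then $-1\notin\operatorname{QM}(H)$. Indeed, given a certificate, replace $A$ by a direct sum of copies of itself, of a size at which the certificate has nonempty domain. Hermitian tuples in that domain are dense among all hermitian tuples. Evaluating at one near $A$ gives a contradiction.

The existence of such an $A$ is semidecidable, by running through all matrix sizes. If (b) failed, it would be equivalent to the machine not halting, which is not semidecidable. ∎

We do not determine the complexity of the problem in Theorem 5.2 when $m$ is fixed and the degree is unrestricted.

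## References

[Ame76] M. Amer, *Quadratische Formen über Funktionenkörpern*, Dissertation, Mainz, 1976.

[BCGQS21] X. Bei, S. Chen, J. Guan, Y. Qiao, X. Sun, From independent sets and vertex colorings to isotropic spaces and isotropic decompositions, *SIAM J. Comput.* 50 (2021).

[Ben18] O. Benoist, Sums of three squares and Noether–Lefschetz loci, *Compos. Math.* 154 (2018).

[Bru78] A. Brumer, Remarques sur les couples de formes quadratiques, *C. R. Acad. Sci. Paris* 286 (1978).

[Cas64] J. W. S. Cassels, On the representation of rational functions as sums of squares, *Acta Arith.* 9 (1964).

[CEP71] J. W. S. Cassels, W. J. Ellison, A. Pfister, On sums of squares and on elliptic curves over function fields, *J. Number Theory* 3 (1971).

[Coh95] P. M. Cohn, *Skew Fields: Theory of General Division Rings*, Cambridge University Press, 1995.

[CR99] P. M. Cohn, C. Reutenauer, On the construction of the free field, *Internat. J. Algebra Comput.* 9 (1999).

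[CTL09] J.-L. Colliot-Thélène, M. Levine, Une version du théorème d'Amer et Brumer pour les zéro-cycles, arXiv:0911.4644.

[FR04] M. Fortin, C. Reutenauer, Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank, *Sém. Lothar. Combin.* 52 (2004), B52f.

[Har11] M. Harrison, Pfister's theorem fails in the free case, arXiv:1102.1768.

[Hel02] J. W. Helton, "Positive" noncommutative polynomials are sums of squares, *Ann. of Math.* 156 (2002).

[HKN14] J. W. Helton, I. Klep, C. S. Nelson, Noncommutative polynomials nonnegative on a variety intersect a convex set, *J. Funct. Anal.* 266 (2014).

[JKV26] A. Jindal, I. Klep, J. Volčič, Noncommutative rational Positivstellensätze with operator coefficients, arXiv:2611.17493.

[JNVWY20] Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen, MIP\* = RE, arXiv:2001.04383; summary in *Comm. ACM* 64 (2021).

[KP10] I. Klep, J. Povh, Semidefinite programming and sums of hermitian squares of noncommutative polynomials, *J. Pure Appl. Algebra* 214 (2010).

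[KPV17] I. Klep, J. E. Pascoe, J. Volčič, Regular and positive noncommutative rational functions, *J. Lond. Math. Soc.* 95 (2017).

[McC01] S. McCullough, Factorization of operator-valued polynomials in several non-commuting variables, *Linear Algebra Appl.* 326 (2001).

[MRV16] L. Mančinska, D. E. Roberson, A. Varvitsiotis, On deciding the existence of perfect entangled strategies for nonlocal games, *Chicago J. Theoret. Comput. Sci.* (2016).

[Pfi65] A. Pfister, Multiplikative quadratische Formen, *Arch. Math.* 16 (1965).

[Pfi67] A. Pfister, Zur Darstellung definiter Funktionen als Summe von Quadraten, *Invent. Math.* 4 (1967).

[Sch13] M. Schaefer, Realizability of graphs and linkages, in *Thirty Essays on Geometric Graph Theory*, Springer, 2013.

[Ste96] G. Stengle, Complexity estimates for the Schmüdgen Positivstellensatz, *J. Complexity* 12 (1996).

[Tig96] J.-P. Tignol, A Cassels–Pfister theorem for involutions on central simple algebras, *J. Algebra* 181 (1996).

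[Vol21] J. Volčič, Hilbert's 17th problem in free skew fields, *Forum Math. Sigma* 9 (2021).
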